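\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\HDQL}{\mathsf{HDQL}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sys}{\mathsf{S}}
\newcommand{\act}{\mathfrak{a}}
\newcommand{\qn}{{\sim}}
\newcommand{\at}[1]{@_{#1}\,}
\newcommand{\store}[1]{{\downarrow}#1\,{\cdot}\,}
\newcommand{\Forall}[1]{\forall #1\,{\cdot}\,}
\newcommand{\Exists}[1]{\exists #1\,{\cdot}\,}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\pcase}[1]{\par\smallskip\noindent[\,\emph{#1}\,]\ }

\title{Initiality and Herbrand's theorem in hybrid-dynamic quantum logic, with converses}
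\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\u{a}in\u{a} stated an initiality theorem and a Herbrand theorem for Horn clauses in hybrid-dynamic quantum logic.
We show that both fail on one qubit when quantum implication is asserted at a single state.
We prove them for a language that contains his remaining clauses and also admits quantum disjunction, equations and probability thresholds in bodies and queries.
Our main results are converses.
Over arbitrary Hilbert spaces, a closed sentence can be admitted as a clause head without losing initial models if and only if it is a conjunction of atoms and the orthocomplement of a functorial operation.
Over finite-dimensional models and for star-free sentences, this condition is also equivalent to Herbrand's theorem, it has a syntactic normal form in our language, and it is decidable.
Again over finite-dimensional models, a closed sentence without modalities can be admitted as a global axiom if and only if it is equivalent to quadratically many clauses of a simple linear form. This last property is undecidable.
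\end{abstract}

\section{Introduction}

This paper asks which quantum connectives can be used in a logic program.
We work in the hybrid-dynamic quantum logic $\HDQL$ of G\u{a}in\u{a}~\cite{G24}, whose states are the vectors of a Hilbert space and whose actions are built from gates and measurements.
The main results stated there are that a satisfiable set of Horn clauses has an initial model, and that every query it entails has an answer substitution \cite[Section~5]{G24}.
Two features of quantum connectives make such results delicate:
\begin{enumerate}
\item The truth of a quantum connective at one state depends on its arguments at other states. Asserting an implication at one state and asserting it everywhere therefore behave differently.
\item Orthocomplements depend on the inner product and on the ambient space, whereas the body of a clause has to remain true when the model grows.
\end{enumerate}
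The first feature invalidates the two theorems as stated. Section~\ref{sec:examples} gives three Horn clauses over $\C^2$ that are satisfiable, have no initial model, and entail a query with no answer.
We replace the theorems by the following results.
\begin{enumerate}
\item \emph{Sufficiency.}
Initiality and Herbrand's theorem hold, in any dimension, for a language of \emph{programs} that properly extends the clauses of \cite{G24} without quantum implication (Theorems~\ref{th:init} and~\ref{th:herbrand}).
A quantum implication between a body and a clause is covered when it is asserted globally.
\item \emph{Maximality.}
Over finite-dimensional models and finite signatures, a set of star-free clauses of \cite{G24} satisfies the initiality theorem, under all additions of states and facts, exactly when it is equivalent to a program (Theorem~\ref{th:max}).
\item \emph{Heads.}
We characterize, in any dimension, the closed sentences that may be added as heads.
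For star-free sentences over finite-dimensional models, they are exactly those equivalent to a clause $\varphi\wedge\qn\pi$, where $\varphi$ is a conjunction of atoms and $\pi$ is an existentially quantified system of linear conditions.
In that case initiality and Herbrand's theorem hold for the same heads, and these can be recognized by an algorithm (Theorem~\ref{th:heads}).
\item \emph{Axioms.}
Over finite-dimensional models, a modality-free closed sentence with $n$ occurrences of symbols may be added as a global axiom exactly when it is equivalent to at most $2n^2$ linear clauses in $n$ variables (Theorem~\ref{th:axioms}).
No algorithm recognizes these axioms (Corollary~\ref{cor:undec}).
\end{enumerate}

The first result follows the layered method of \cite{G17,G24} and the model intersection argument of van Emden and Kowalski~\cite{vEK}.
The second is a diagram argument in the tradition of Mal'cev and Makowsky; see~\cite{Mak}.
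The last two are the main contribution.
They differ from their classical counterparts: in a Hilbert space, intersections can be combined with unitary changes of basis, and this excludes every quantum analogue of the head $r\Rightarrow s$.

\section{Hilbert spaces}\label{sec:hilbert}

Hilbert spaces are complex, and inner products are linear in the second argument.
We consider two settings.
In the \emph{unrestricted setting}, which is that of \cite{G24}, all Hilbert spaces are allowed.
In the \emph{finite-dimensional setting}, all spaces have finite dimension, including those quantified over in satisfiability and entailment.
A statement that names no setting holds in both.

A \emph{system} $A$ over an index set $\Lambda$ is a Hilbert space $H_A$ with closed subspaces $A_i$, $i\in\Lambda$.
A \emph{morphism} $f:A\to B$ is a bounded linear map with $f(A_i)\subseteq B_i$ for all $i$. It need not be an isometry.
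We use the following notation:
\begin{itemize}
\item Orthogonal sums $A\oplus B$ and images $\sigma A$ under a unitary $\sigma$ are taken indexwise. So are inclusions $A\le B$ and intersections of systems on one space.
\item The restriction $A|K$ to a closed subspace $K$ has subspaces $A_i\cap K$.
\item For $I\subseteq\Lambda$, we put $A_I=\bigcap_{i\in I}A_i$, with $A_\emptyset=H_A$.
\item $H[I]$ is the system on $H$ whose $i$th subspace is $H$ for $i\in I$ and $0$ otherwise.
\end{itemize}
If $\sigma=2P_K-1$ is the reflection in $K$, then $x,\sigma x\in A_i$ iff both components of $x$ lie in $A_i$. Hence
\begin{equation}\label{eq:reflect}
A\cap\sigma A=(A|K)\oplus(A|K^\perp).
\end{equation}

An \emph{operation} $t$ assigns to each system $A$ a closed subspace $t(A)\subseteq H_A$. It is
\begin{enumerate}
\item a \emph{connective} if $t(A\oplus B)=t(A)\oplus t(B)$ and $t(\sigma A)=\sigma t(A)$ for unitary $\sigma$;
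\item \emph{functorial} if $f(t(A))\subseteq t(B)$ for every morphism $f:A\to B$;
\item \emph{meet-closed} if $\bigcap_j t(A^j)\subseteq t(\bigcap_j A^j)$ for every nonempty family of systems on one space.
\end{enumerate}
Every term built from indices by orthocomplements and nonempty, possibly infinite, intersections defines a connective.

For the rest of this section, $\Lambda$ is finite and systems are finite-dimensional.
A \emph{signed condition} on $\bar y=(y_1,\dots,y_n)$ is a finite conjunction of requirements
\[
\lambda(\bar y)=0,\qquad \lambda(\bar y)\in A_i,\qquad \lambda(\bar y)\perp A_i,
\]
where the $\lambda$ are linear forms with complex coefficients.
It is a \emph{linear condition} if the third kind does not occur.
The direct sum of two solutions of a signed condition is a solution.
A solution in $A$ is also a solution in every $A|K$ that contains it.
The next lemma is a form of the small-witness argument known from quantum satisfiability; compare~\cite{HZ}.

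\begin{lemma}\label{lem:witness}
For a finite term $t$ with $n$ occurrences of indices, there are a signed condition $\Phi$ and a linear form $\ell$ in $n$ variables such that
$t(A)=\{\ell(\bar y)\mid \bar y\text{ solves }\Phi\text{ in }A\}$ for all finite-dimensional $A$.
\end{lemma}
\begin{proof}
By the De Morgan laws, $t$ is built from $n$ literals $A_i$ or $A_i^\perp$ by sums and intersections.
A literal is described by $y\in A_i$ or $y\perp A_i$, with $\ell=y$.
Given $(\Phi_1,\ell_1)$ and $(\Phi_2,\ell_2)$ in disjoint variables, the sum is described by $(\Phi_1\wedge\Phi_2,\ \ell_1+\ell_2)$ and the intersection by $(\Phi_1\wedge\Phi_2\wedge\ell_1-\ell_2=0,\ \ell_1)$.
\end{proof}

The \emph{type} $\tau$ of a pair $(A,\bar y)$ consists of the spaces of linear forms
\[
\tau_{=}=\{\lambda\mid\lambda(\bar y)=0\},\qquad \tau_i=\{\lambda\mid\lambda(\bar y)\in A_i\}\quad(i\in\Lambda).
\]
Choosing bases of these spaces gives a linear condition $\Pi_\tau$, which holds of exactly the tuples whose type contains $\tau$.
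The following is the idea of a free realization from the model theory of modules~\cite{Prest}.

\begin{lemma}\label{lem:type}\leavevmode
\begin{enumerate}
\item If $\bar y$ spans $H_A$ and has type $\tau$, then the solutions of $\Pi_\tau$ in $B$ are the tuples $f(\bar y)$ for morphisms $f:A\to B$.
\item Let $\mathcal S$ be a nonempty class of pairs $(A,\bar y)$, with $\bar y$ of length $n$, closed under direct sums and under restriction to the span of $\bar y$. Then $\mathcal S$ has a member with $\bar y$ spanning $H_A$ whose type is contained in the type of every member.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), $\Pi_\tau(\bar z)$ says that $\lambda(\bar y)\mapsto\lambda(\bar z)$ is well defined and maps each $A_i$ into $B_i$.
For (2), the type of a direct sum is the intersection of the types, so a type of least total dimension is least.
Restriction to the span does not change it.
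\end{proof}

\section{Hybrid-Dynamic Quantum Logic}

We recall the definitions of \cite{G24} in the form needed here.

\subsection{Signatures and models}
Fix a set $U$ of unitary symbols, a set $Q$ of measurement symbols, and a nonempty set of propositional symbols, some of which are called \emph{closed}.
A \emph{frame} is a nonzero Hilbert space with a unitary operator for each $u\in U$ and an orthogonal projection $P_q$ for each $q\in Q$.
The symbol $q$ denotes the map $w\mapsto P_qw/\|P_qw\|$.
We put $q(w)=0$ when $P_qw=0$, a case left open in \cite{G24}.
A frame $V$ \emph{extends} $W$ if $W$ is a closed subspace of $V$ and the operations agree on $W$.

A \emph{model} $\M$ \emph{on} a frame $V$ assigns a set $p^\M\subseteq V$ to each propositional symbol, and a closed subspace to each closed one.
We write $\M\le\N$ if the frame of $\N$ extends that of $\M$ and $p^\M\subseteq p^\N$ for all $p$.

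As in \cite[Section~4]{G24}, we work over the positive diagram of a frame $W$, so all scalars and all vectors of $W$ are constants.
Up to isomorphism, a model \emph{over} $W$ is a model on an extension of $W$.
Homomorphisms are linear isometries that fix $W$ pointwise, commute with the operations and preserve the propositional symbols.
Thus a model $\M$ on $W$ has exactly one homomorphism to $\N$ if $\M\le\N$, and none otherwise.

\subsection{Sentences and satisfaction}
Terms are built from constants and vector variables by the vector space and scalar operations, the inner product, and the symbols in $U\cup Q$.
Actions $\act$ are regular expressions over $U\cup Q$, interpreted as relations.
Sentences are given by
\[
\gamma::=p\mid\gamma\wedge\gamma\mid\neg\gamma\mid\qn\gamma\mid\at{k}\gamma\mid[\act]\gamma\mid\store{z}\gamma\mid\Forall{X}\gamma ,
\]
where $k$ is a vector term and $X$ is a set of vector variables.
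A sentence denotes a set $\gamma^\M$ of states.
Here $\wedge$, $\neg$ and $\forall$ are classical, and $(\qn\gamma)^\M=(\gamma^\M)^\perp$.
The sentence $\at{k}\gamma$ says that $\gamma$ holds at $k$, the sentence $[\act]\gamma$ says that $\gamma$ holds at every $\act$-successor, and $\store{z}$ binds $z$ to the current state.
We write $\M\models^w\gamma$ if $w\in\gamma^\M$, and $\M\models\gamma$ if $\gamma$ holds at all states.
For $w\in W$, we write $\Gamma\models^w\gamma$ if $\M\models^w\gamma$ for every model $\M$ of $\Gamma$ over $W$.

The symbols $\top$, $\vee$, $\Rightarrow$, $\exists$ and $\langle\act\rangle$ are the usual abbreviations.
A \emph{fact} is a sentence $\at{w}p$ with $w\in W$.
A sentence is \emph{star-free} if its actions contain no iteration.
\emph{Equations} are also abbreviations. For vector terms, $k=k'$ stands for $\at{k-k'}\qn\top$. For scalar terms, $c=c'$ stands for $\Forall{x}cx=c'x$ with $x$ fresh.
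They have their intended meaning because frames are nonzero.

\subsection{Closed sentences}
\emph{Closed sentences} are built from closed symbols by $\qn$, $\wedge$ and $[\mathfrak b]$, where $\mathfrak b$ is an action over $U$.
Quantifiers are allowed too in \cite{G24}, but they are vacuous, since no terms occur.
Quantum disjunction and quantum implication (the \emph{Sasaki hook}) are
\[
\rho_1\oplus\rho_2=\qn(\qn\rho_1\wedge\qn\rho_2),\qquad
\rho_1\leadsto\rho_2=\qn(\rho_1\wedge\qn(\rho_1\wedge\rho_2)).
\]

An \emph{atom} is a sentence $[g]r$, where $r$ is a closed symbol and $g$ is a possibly empty word over $U$.
The operator $[\mathfrak b]$ is the intersection of the operators $[g]$ over the words $g$ of $\mathfrak b$, and each $[g]$ commutes with intersections and orthocomplements.
Pushing modalities inward therefore turns a closed sentence $\rho$ into a term $t_\rho$ whose indices are atoms.
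Let $\Lambda$ be the set of atoms occurring in $t_\rho$, and let $\Sys(\M)$ be the system $(i^\M)_{i\in\Lambda}$. Then
\[
\rho^\M=t_\rho(\Sys(\M)).
\]
If $\rho$ is star-free, then $t_\rho$ is finite and computable from $\rho$.
The next lemma says that the atoms can be interpreted independently.

\begin{lemma}\label{lem:atoms}
For every nonzero Hilbert space $H$ there are a frame $W$ containing $H$ and a map $A\mapsto\M_A$, from systems on $H$ to models on $W$, such that the map preserves nonempty intersections and $\Sys(\M_A)=A\oplus A'$ for some system $A'$ on $H^\perp$.
If $H$ is finite-dimensional and $\Lambda$ is finite, then $W$ can be chosen finite-dimensional.
\end{lemma}
\begin{proof}
Let $G$ be the free group on $U$.
If $\Lambda$ is finite, use residual finiteness to replace $G$ by a finite quotient in which the words occurring in $\Lambda$ remain distinct.
Put $W=\bigoplus_{a\in G}H_a$, where each $H_a$ is a copy of $H=H_1$.
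Let $u$ map $H_a$ identically onto $H_{au}$, and let all $P_q$ be zero.
Interpret a closed symbol $r$ as $\bigoplus_a R_{a,r}$, where $R_{g,r}=A_{[g]r}$ for $[g]r\in\Lambda$ and all other summands are zero.
Interpret the other symbols as empty.
Then $[g]r$ denotes $\bigoplus_a R_{ag,r}$, whose summand at $a=1$ is $A_{[g]r}$.
\end{proof}

\section{Initiality}

The \emph{basic sentences} $\varphi$ and the \emph{Horn clauses} $\eta$ of \cite{G24} are
\begin{align*}
\varphi&::=p\mid\varphi\wedge\varphi\mid\at{k}\varphi\mid[\act]\varphi\mid\store{z}\varphi,\\
\eta&::=p\mid\qn\varphi\mid\rho_1\leadsto\rho_2\mid\eta\wedge\eta\mid\varphi\Rightarrow\eta\mid\at{k}\eta\mid[\act]\eta\mid\store{z}\eta\mid\Forall{X}\eta,
\end{align*}
where $\rho_1$ is a closed basic sentence and $\rho_2$ is a closed Horn clause.
We reserve the name ``Horn clause'' for these.

\begin{definition}\label{def:program}
\emph{Positive sentences} $\pi$ and \emph{clauses} $\gamma$ are given by
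\begin{align*}
\pi&::=p\mid\varepsilon\mid\neg\varepsilon\mid\pi\wedge\pi\mid\pi\vee\pi\mid\qn\qn\pi\mid\at{k}\pi\mid[\act]\pi\mid\langle\act\rangle\pi\mid\store{z}\pi\mid\Exists{X}\pi,\\
\gamma&::=p\mid\neg\pi\mid\qn\pi\mid\gamma\wedge\gamma\mid\pi\Rightarrow\gamma\mid\at{k}\gamma\mid[\act]\gamma\mid\store{z}\gamma\mid\Forall{X}\gamma,
\end{align*}
where $\varepsilon$ is an equation.
The base cases $p$, $\neg\pi$ and $\qn\pi$ of the second grammar are the \emph{heads}.
A \emph{program} is a set of clauses, and a \emph{query} is a sentence $\Exists{X}\pi$.
\end{definition}

Up to equivalence, equations are heads, and positive sentences are closed under $\oplus$, since $\pi_1\oplus\pi_2$ is equivalent to $\qn\qn(\pi_1\vee\pi_2)$.
Every Horn clause without hooks is a clause.
A hook $\rho_1\leadsto\rho_2$ holds at all states iff $\rho_1\Rightarrow\rho_2$ does \cite[Lemma~3.5]{G24}.
So globally asserted hooks are covered when $\rho_1$ is positive and $\rho_2$ is a clause.

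A set $\Gamma$ has the \emph{Herbrand property} if, for all queries and all $w\in W$, the entailment $\Gamma\models^w\Exists{X}\pi$ implies $\Gamma\models^w\theta(\pi)$ for some substitution $\theta:X\to W$.
Answers with universally quantified variables, as in \cite{G24}, give the same notion, since those variables can be set to $0$.

\subsection{Examples}\label{sec:examples}

\paragraph{A quantum implication at one state}
Let $W=\C^2$, $e=|0\rangle$ and $w=|0\rangle+|1\rangle$.
Let $r,s$ be closed symbols and let $p$ be a symbol that is not closed.
Consider the Horn clauses
\[
\Gamma=\{\at{e}p,\ \ \at{e}r,\ \ \at{w}(r\leadsto s)\}.
\]
The hook denotes $r^\perp+(r\cap s)$.
So $\Gamma$ has the following two models on $W$, both with $p=\{e\}$:
\[
\M_1:\ r=s=\C e,\qquad\qquad \M_2:\ r=\C^2,\ s=\C w.
\]
An initial model would embed into both over $W$.
It would have frame $W$, with $r=\C e$ and $s=0$.
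The hook would then denote $e^\perp$, which does not contain $w$.
Hence $\Gamma$ has no initial model.

In any model of $\Gamma$ we can write $w=v'+v$ with $v'\perp r$ and $v\in s$.
Since $e\in r$, we have $\ip{e}{v}=\ip{e}{w}=1$.
Thus $\Gamma$ entails
\[
\Exists{x}\bigl(\at{x}s\wedge\at{\ip{e}{x}e}p\bigr),
\]
which is a query in the sense of \cite{G24}.
An answer $v\in W$ would satisfy $\ip{e}{v}=1$ and $v\in s^{\M_1}\cap s^{\M_2}=0$.
So Herbrand's theorem fails as well.
The gap in \cite[Theorem~5.1]{G24} is in the case of the hook, where a hypothesis known at one state is applied at every state satisfying $\rho_1$.

In all three valuations above, $r$ and $s$ commute.
The failure of initiality therefore persists if the hook is replaced by any ortholattice term that reduces to classical implication on commuting subspaces.

\paragraph{Superpositions and probabilities in bodies}
Let $r$ be closed and $c>0$. The positive sentence
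\[
\store{z}\Exists{x,y}\bigl(\at{x}r\wedge\ip{x}{x}=1\wedge\ip{x}{z}\ip{z}{x}=c+\ip{y}{y}\bigr)
\]
holds at a unit vector exactly when the test $r$ succeeds there with probability at least $c$.

Programs are strictly more expressive than Horn clauses without hooks.
Take $U=Q=\emptyset$, $W=\C$ and the clause $((r_1\oplus r_2)\wedge r_3)\Rightarrow s$.
It fails in a model on $\ell^2$ where $s=0$ and $r_3$ is spanned by a vector of $\overline{r_1+r_2}\setminus(r_1+r_2)$.
It holds in all finite-dimensional restrictions of that model.
In this signature, however, the failure of a Horn clause without hooks is witnessed by finitely many vectors, and so it persists in some finite-dimensional restriction.

\subsection{Basic level}
In the inductions below, free variables take their values in the smallest frame involved.

\begin{lemma}\label{lem:positive}
If $\M\le\N$ and $\pi$ is positive, then $\pi^\M\subseteq\pi^\N$.
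\end{lemma}
\begin{proof}
We use induction on $\pi$.
Terms have the same values in both frames, and a state of $\M$ has the same $\act$-successors in both.
This settles every case except $\qn\qn\pi$.
That sentence denotes the closed linear span of the denotation of $\pi$.
The closed span is monotone, and it does not change when computed in a larger Hilbert space.
\end{proof}

\subsection{Upper level}
The \emph{meet} of a nonempty family $(\M_j)$ of models over $W$ is the model $\M$ on $W$ with $p^\M=W\cap\bigcap_jp^{\M_j}$.
A sentence is \emph{stable} if, for every such family and every $w\in W$, it holds at $w$ in $\M$ whenever it holds at $w$ in all $\M_j$.

\begin{lemma}\label{lem:stable}
Heads are stable, and the operators that build clauses preserve stability. In particular, all clauses are stable.
\end{lemma}
\begin{proof}
Suppose that the sentence under consideration holds at $w$ in all $\M_j$.
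\pcase{$p$} This is the definition of the meet.
\pcase{$\neg\pi$, $\qn\pi$} By Lemma~\ref{lem:positive}, $\pi^\M\subseteq\pi^{\M_j}$. So $w\notin\pi^\M$, respectively $w\perp\pi^\M$.
\pcase{$\pi\Rightarrow\gamma$} If $\pi$ holds at $w$ in $\M$, then it holds there in all $\M_j$. So does $\gamma$, and $\gamma$ is stable.
\pcase{$\wedge$, $@$, $[\act]$, $\downarrow$, $\forall$} Apply stability of the arguments at the relevant states and assignments. All of these lie in $W$, because $W$ is closed under terms and actions.
\end{proof}

Following \cite[Definition~4.1]{G24}, let $\M^\Gamma$ be the model on $W$ in which $p$ denotes $\{w\in W\mid\Gamma\models^wp\}$.

\begin{theorem}[Initiality]\label{th:init}
Let $\Gamma$ be a satisfiable set of sentences.
Then $\Gamma\models^w\gamma$ implies $\M^\Gamma\models^w\gamma$ for all stable $\gamma$ and all $w\in W$.
If $\Gamma$ consists of stable sentences, for example if it is a program, then $\M^\Gamma$ is its initial model.
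\end{theorem}
\begin{proof}
Choose one model of $\Gamma$ and, for each fact not entailed by $\Gamma$, a model of $\Gamma$ refuting it.
The meet of this family is $\M^\Gamma$, which proves the first assertion.
If $\Gamma$ consists of stable sentences, it follows that $\M^\Gamma\models\Gamma$.
By definition, $\M^\Gamma\le\N$ for every model $\N$ of $\Gamma$.
\end{proof}

\begin{theorem}[Herbrand's theorem]\label{th:herbrand}
Let $\Gamma$ be a satisfiable set of stable sentences, let $\Exists{X}\pi$ be a query, and let $w\in W$. The following are equivalent:
\begin{enumerate}
\item $\Gamma\models^w\Exists{X}\pi$;
\item $\M^\Gamma\models^w\Exists{X}\pi$;
\item $\Gamma\models^w\theta(\pi)$ for some $\theta:X\to W$.
\end{enumerate}
\end{theorem}
\begin{proof}
\pcase{$1\Rightarrow2$} By Theorem~\ref{th:init}, $\M^\Gamma\models\Gamma$.
\pcase{$2\Rightarrow3$} The witnesses lie in $W$ and define a substitution $\theta$ with $\M^\Gamma\models^w\theta(\pi)$. Lemma~\ref{lem:positive} transfers this to every model of $\Gamma$.
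\pcase{$3\Rightarrow1$} The vectors $\theta(x)$ are witnesses in every model.
\end{proof}

Some sets of Horn clauses with hooks do satisfy the initiality theorem.
The next result shows that, in the star-free finite-dimensional case, programs express all those that do so uniformly.

\begin{theorem}[Maximality]\label{th:max}
Work in the finite-dimensional setting, with finitely many unitary, measurement and closed symbols.
Let $\Gamma$ be a set of sentences over $W$, each of which is a star-free Horn clause or contains only closed propositional symbols.
The following are equivalent:
\begin{enumerate}
\item For every extension $V$ of $W$ and every finite set $F$ of facts over $V$, if $\Gamma\cup F$ is satisfiable over $V$, then the model $\M^{\Gamma\cup F}$ on $V$ satisfies it.
\item $\Gamma$ has the same models as some program.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:init} gives $2\Rightarrow1$.
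Assume (1), and let $\M$, with frame $V$, satisfy all clauses over $W$ that $\Gamma$ entails.
We show that $\M\models\Gamma$.

Fix an orthonormal basis $e_1,\dots,e_d$ of $V$.
For $v=\sum c_je_j$, let $\tilde v$ be the term $\sum c_jx_j$.
Let $\delta(\bar x)$ be the conjunction of the following equations:
\begin{itemize}
\item $\ip{x_i}{x_j}=c_{ij}$, where $c_{ij}=\ip{e_i}{e_j}$, and $\tilde w=w$ for $w$ in a basis of $W$;
\item $u(x_j)=\widetilde{u(e_j)}$ for $u\in U$;
\item $q(\tilde v)=\widetilde{q(v)}$ for $q\in Q$ and $v$ in an orthonormal eigenbasis of $P_q$.
\end{itemize}
For a unit vector $x$, we have $q(x)=x$ iff $P_qx=x$, and $q(x)=0$ iff $P_qx=0$.
So the solutions of $\delta$ in a frame are the embeddings of $V$ into it over $W$.

Let $F$ be a finite set of facts over $V$ that are true in $\M$.
Let $\delta_F$ be the conjunction of $\delta$ and of $\at{\tilde v}p$ for $\at{v}p\in F$.
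A model of $\Gamma$ with a solution of $\delta_F$ amounts to a model of $\Gamma\cup F$ over $V$.
One exists, since otherwise $\Gamma$ would entail the clause $\Forall{\bar x}\neg\delta_F$, which is false in $\M$.
By (1), $\N_F:=\M^{\Gamma\cup F}$ satisfies $\Gamma\cup F$.
If $v\in p^{\N_F}$, then $\Gamma$ entails the clause $\Forall{\bar x}(\delta_F\Rightarrow\at{\tilde v}p)$, so $v\in p^\M$.
Thus the models $\N_F$ increase with $F$, and their union is $\M$.

For all sufficiently large $F$, the models $\N_F$ and $\M$ agree on the closed symbols.
This settles the sentences containing only closed symbols.
A star-free basic sentence that is true at a state of $\M$ depends on finitely many facts, so it is true there in $\N_F$ for all large $F$.
By induction, a star-free Horn clause that is true at a state in $\N_F$ for all large $F$ is true there in $\M$.
Indeed, hooks contain only closed symbols, the cases $\qn\varphi$ and $\varphi\Rightarrow\eta$ use the remark on basic sentences, and the other cases are immediate.
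Hence $\M\models\Gamma$.
\end{proof}

\section{Closed sentences as heads}

Let $\rho$ be a closed sentence.
A \emph{$\rho$-program} is a set of sentences generated by the clause grammar with $\rho$ as an additional head.
We first show that initiality and the Herbrand property each force closure under meets.

\begin{lemma}\label{lem:necessary}
Let $\gamma$ be $\rho$ or $\at{w}\rho$, with $w\in W$.
Suppose that $\gamma$ holds in each member of a nonempty family $(\M_j)$ of models on $W$, but not in their meet $\M$.
Then there is a set $F$ of facts such that $F\cup\{\gamma\}$ is satisfiable and has no initial model.
If $W$ is finite-dimensional, then $F$ is finite and the Herbrand property fails too.
\end{lemma}
\begin{proof}
Let $r_1,\dots,r_d$ be the symbols of $\rho$, and let $E_i$ be an orthonormal basis of $r_i^\M$.
Put $F=\{\at{e}r_i\mid i\le d,\ e\in E_i\}$.
Every $\M_j$ satisfies $F\cup\{\gamma\}$.

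Every model $\N$ of $F\cup\{\gamma\}$ has $r_i^\N\supsetneq r_i^\M$ for some $i$.
Otherwise, since the unitaries map $W$ onto itself, we would have $\Sys(\N)=\Sys(\M)\oplus W^\perp[\emptyset]$, and then $\M\models\gamma$.
An initial model would embed into each $\M_j$ over $W$, so it would have frame $W$ and lie below $\M$.
This is impossible.

If $W$ is finite-dimensional, the same observation shows that $F\cup\{\gamma\}$ entails the query
\[
\Exists{x}\bigvee_{i=1}^d\Bigl(\ip{x}{x}=i\ \wedge\ \at{x}r_i\ \wedge\ x\ne\sum_{e\in E_i}\ip{e}{x}e\Bigr).
\]
The norm of an answer $v\in W$ would select the same disjunct $i$ in all $\M_j$.
Then $v\in\bigcap_jr_i^{\M_j}=r_i^\M$, contrary to the last conjunct.
\end{proof}

We now describe all meet-closed connectives.
Given $I\subseteq\Lambda$ and a system $A$, define a system $\hat A$ on $H_A\oplus H_A$ by
\[
\hat A_i=\{(a,b)\mid a-b\in A_i\}\quad(i\in I),\qquad\quad \hat A_i=A_i\oplus0\quad(i\notin I).
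\]

\begin{proposition}\label{prop:structure}
For every meet-closed connective $t$ there is a set $I\subseteq\Lambda$ such that the operation
\[
m(A)=\{x\in H_A\mid(x,0)\perp t(\hat A)\}
\]
is functorial and $t(A)=A_I\cap m(A)^\perp$ for all $A$.
\end{proposition}
\begin{proof}
If $t$ is identically zero, take $I=\emptyset$. Assume that it is not.

\pcase{Step 1: the set $I$}
Let $0\ne w\in t(A)$, and let $\sigma$ be the reflection in $\C w$.
Then $w\in t(A)\cap t(\sigma A)$, so \eqref{eq:reflect} gives $w\in t(A|\C w)$.
In other words, $J=\{i\mid w\in A_i\}$ satisfies $t(\C[J])=\C$.
Let $I$ be the intersection of all sets $J$ with $t(\C[J])=\C$.
Then $t(A)\subseteq A_I$ for all $A$.
By meet-closure, $t(\C[I])=\C$.
Every line of $H$ is a direct summand of $H[I]$, so $t(H[I])=H$ for every $H$.

\pcase{Step 2: if $R\le S\le T$, then $t(R)\cap t(T)\subseteq t(S)$}
Let $w\in t(R)\cap t(T)$.
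Consider the Hadamard unitary $\sigma(x,y)=(x+y,x-y)/\sqrt2$.
The vector $(w,w)$ lies in $t(T\oplus R)$.
It equals $\sigma(\sqrt2w,0)$, so it also lies in $t(\sigma(T\oplus S))$.
The $i$th subspace of the intersection of these two systems is
\[
\{(x,y)\mid x\in T_i,\ y\in R_i,\ x+y\in T_i,\ x-y\in S_i\}=S_i\oplus R_i .
\]
Hence $(w,w)\in t(S\oplus R)$, and so $w\in t(S)$.

\pcase{Step 3: if $f:A\to B$ is a morphism, $v\in t(B)$ and $f^*v\in A_I$, then $f^*v\in t(A)$}
Put $w=f^*v$.
Rescaling $f$ and $v$ inversely, we may assume $\|f\|\le1$.
The standard dilation $x\mapsto(fx,(1-f^*f)^{1/2}x)$ is an isometric morphism $A\to B\oplus H_A[\Lambda]$.
Its adjoint sends $(v,0)\in t(B\oplus H_A[\Lambda])$ to $w$.
So we may assume that $H_A\subseteq H_B$, that $A_i\subseteq B_i$ for all $i$, and that $v=w+v'$ with $v'\perp H_A$.

Define systems $R$ and $S$ on $H_B$ by
\[
R_i=\C v,\quad S_i=A_i+\C v'\quad(i\in I),\qquad\quad R_i=0,\quad S_i=A_i\quad(i\notin I).
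\]
We have $R\le S\le B$, because $w\in A_I$ and, by Step~1, $v\in B_I$.
Also $v\in t(R)$ by Step~1, since $(\C v)[I]$ is a direct summand of $R$.
Step~2 gives $v\in t(S)$.
But $S$ is the direct sum of $A$ and a system on $H_A^\perp$, so $w\in t(A)$.

\pcase{Step 4: conclusion}
Put
\[
N(A)=\{f^*v\mid f:A\to B\text{ a morphism},\ v\in t(B)\}.
\]
This is a linear subspace, since $f_1^*v_1+f_2^*v_2=(f_1,f_2)^*(v_1,v_2)$.
Every morphism $g:A\to A'$ satisfies $g^*N(A')\subseteq N(A)$, so the operation $A\mapsto N(A)^\perp$ is functorial.
Steps~1 and~3 give $t(A)=A_I\cap N(A)$.

Consider the morphisms
\[
\iota:A\to\hat A,\ x\mapsto(x,0);\quad
\alpha:\hat A\to A,\ (a,b)\mapsto a-b;\quad
\beta:\hat A\to H_A[I],\ (a,b)\mapsto b.
\]
If $w\in N(A)$, then $(w,w)=\alpha^*w+\beta^*(2w)$ lies in $N(\hat A)$.
It also lies in $\hat A_I$, and therefore in $t(\hat A)$.
Conversely, $\iota^*t(\hat A)\subseteq N(A)$ and $\iota^*(w,w)=w$.
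Hence
\[
N(A)=\{w\mid(w,w)\in t(\hat A)\}=\iota^*t(\hat A).
\]
The first description shows that $N(A)$ is closed.
The second shows that $N(A)^\perp=m(A)$.
So $m$ is functorial and $N(A)=m(A)^\perp$.
\end{proof}

In finite dimension, orthogonality can be eliminated from the definition of a functorial operation.
This is an analogue of Lyndon's positivity theorem~\cite{Lyn}, and it needs no additional variables.

\begin{lemma}\label{lem:lyndon}
Work in the finite-dimensional setting, with $\Lambda$ finite.
Suppose that $m$ is functorial and that $m(A)=\{\ell(\bar y)\mid\bar y\text{ solves }\Phi\text{ in }A\}$ for a signed condition $\Phi$.
Then the same holds with $\Phi$ replaced by a linear condition in the same variables.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:type}(2), there is a spanning solution $(A^0,\bar y^0)$ of $\Phi$ of least type $\tau$.
Every solution of $\Phi$ solves $\Pi_\tau$.
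Conversely, a solution $\bar y$ of $\Pi_\tau$ in $A$ is $f(\bar y^0)$ for some morphism $f:A^0\to A$.
Then $\ell(\bar y)=f(\ell(\bar y^0))\in f(m(A^0))\subseteq m(A)$.
\end{proof}

When the indices are atoms, we read a linear condition as a positive sentence by writing $\at{\lambda(\bar y)}i$ for $\lambda(\bar y)\in A_i$.

\begin{theorem}[Admissible heads]\label{th:heads}
Let $\rho$ be a closed sentence. In the finite-dimensional setting, assume that it is star-free.
The following are equivalent:
\begin{enumerate}
\item Over every frame, every satisfiable set consisting of facts and one sentence $\at{w}\rho$ has an initial model.
\item Over every frame, every satisfiable $\rho$-program has an initial model and the Herbrand property.
\item There are $I\subseteq\Lambda$ and a functorial $m$ with $t_\rho(A)=A_I\cap m(A)^\perp$ for all $A$.
\end{enumerate}
In the finite-dimensional setting, these conditions are decidable, and they are also equivalent to each of the following:
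\begin{enumerate}\setcounter{enumi}{3}
\item Over every frame, every satisfiable $\rho$-program has the Herbrand property.
\item In all models, $\rho$ has the same denotation as a clause
\[
\bigwedge_{i\in I}i\ \wedge\ \qn\,\store{z}\Exists{\bar y}\bigl(z=\ell(\bar y)\wedge\Pi(\bar y)\bigr).
\]
Here $I\subseteq\Lambda$, and $\ell$ and $\Pi$ are a linear form and a linear condition in $2n$ variables, where $n$ is the number of occurrences of atoms in $t_\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $t=t_\rho$, and let $(*)$ be the statement that $t$ is meet-closed.
Clearly (2) implies (1) and (4).

\pcase{$1\Rightarrow*$ and $4\Rightarrow*$}
Suppose that $w\in\bigcap_jt(A^j)$ and $w\notin t(\bigcap_jA^j)$.
The models $\M_{A^j}$ of Lemma~\ref{lem:atoms} satisfy $\at{w}\rho$, and their meet does not.
Apply Lemma~\ref{lem:necessary}.

\pcase{$*\Rightarrow3$} This is Proposition~\ref{prop:structure}.

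\pcase{$3\Rightarrow2$}
By Lemma~\ref{lem:stable} and Theorems~\ref{th:init} and~\ref{th:herbrand}, it suffices to show that $\rho$ is stable.
Let $\M$ be the meet of $(\M_j)$, and let $\rho$ hold at $w\in W$ in all $\M_j$.
Atoms are stable, so $w\in\Sys(\M)_I$.
The inclusion $\Sys(\M)\to\Sys(\M_j)$ is a morphism, so $m(\Sys(\M))\subseteq m(\Sys(\M_j))$.
Hence $w\perp m(\Sys(\M))$, and $w\in\rho^\M$.

\pcase{$*\Rightarrow5$}
Take $I$ and $m$ from Proposition~\ref{prop:structure}, and take $(\Phi,\ell)$ from Lemma~\ref{lem:witness} for the term $t^\perp$.
Then $m(A)$ consists of the vectors $\ell(\bar a)$ such that, for some $\bar b$ with $\ell(\bar b)=0$, the pairs $(a_j,b_j)$ solve $\Phi$ in $\hat A$.
This is a signed condition on $(\bar a,\bar b)$ in $A$.
Indeed, membership in $\hat A_i$ is a linear condition by definition.
Moreover, $(a,b)\perp\hat A_i$ means $a\perp A_i$ and $a+b=0$ if $i\in I$, and it means $a\perp A_i$ otherwise.
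Now apply Lemma~\ref{lem:lyndon}.

\pcase{$5\Rightarrow2$} Every $\rho$-program is equivalent to a program.

\pcase{Decidability}
In finite dimension with $\Lambda$ finite, every intersection of systems is a finite one.
So if $(*)$ fails, there are $w\in t(A)\cap t(B)$ and $x\in t(A\cap B)^\perp$ with $\ip{x}{w}\ne0$.
By Lemma~\ref{lem:witness}, these three memberships are witnessed by $3n$ vectors.
They remain true after restriction to the span of those vectors.
It therefore suffices to test binary intersections in dimensions at most $3n$.
If subspaces are represented by projection matrices, this is a first-order statement about the real field, which is decidable by Tarski's theorem~\cite{Tar}.
\end{proof}

If a star-free $\rho$ fails (5), then Lemma~\ref{lem:necessary} supplies a finite counterexample over a finite-dimensional frame.
That counterexample refutes initiality and the Herbrand property in the unrestricted setting as well.

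\section{Closed sentences as axioms}

A sentence such as $r\leadsto s$ is excluded as a head but is harmless as a global axiom.
Axioms therefore need their own classification.
In this section the setting is finite-dimensional, and $\rho$ is a closed sentence without modalities, with $n$ occurrences of symbols.
Thus $\Lambda$ is the set of its symbols.
Put
\[
\K=\{A\mid t_\rho(A)=H_A\}.
\]
This class contains the system on the zero space, and it is closed under unitary images, direct sums and direct summands.
Fix $(\Phi,\ell)$ from Lemma~\ref{lem:witness} for $t_\rho^\perp$.
Then $A\in\K$ iff $\ell$ vanishes on every solution of $\Phi$ in $A$.

A \emph{linear clause} is a sentence of one of the forms
\[
\Forall{\bar y}\bigl(\Pi(\bar y)\Rightarrow\at{\lambda(\bar y)}r\bigr),\qquad\quad
\Forall{\bar y}\Bigl(\Pi(\bar y)\Rightarrow\sum_{j,l}c_{jl}\ip{y_j}{y_l}=0\Bigr),
\]
where $\Pi$ is a linear condition, $r\in\Lambda$ and $c_{jl}\in\C$.
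Viewed as properties of systems, linear clauses are preserved by direct sums and restrictions.

\begin{lemma}[Separation]\label{lem:separate}
Suppose that $\K$ is closed under restrictions.
Let $A\notin\K$ be spanned by a tuple $\bar y$ of type $\tau$.
Then some linear clause with body $\Pi_\tau$ holds throughout $\K$ and has a conclusion that is false at $\bar y$.
\end{lemma}
\begin{proof}
Suppose that there is no such clause. We show that $A\in\K$ by varying the inner product.

Let $\mathcal F$ be the class of morphisms from $A$ into members of $\K$.
It is closed under scalar multiples and under the pairing $(f_1,f_2):A\to B^1\oplus B^2$.
Hence the Hermitian forms $g_f(x,x')=\ip{fx}{fx'}$, for $f\in\mathcal F$, make up a convex cone $C$.
By Lemma~\ref{lem:type}(1), a clause with body $\Pi_\tau$ holds throughout $\K$ iff its conclusion holds at $f(\bar y)$ for all $f\in\mathcal F$.
Let $g$ be the inner product of $A$.
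Our supposition has two consequences:
\begin{enumerate}
\item Every real-linear functional on Hermitian forms can be written as $h\mapsto\sum c_{jl}h(y_j,y_l)$. If it vanishes on $C$, then it vanishes at $g$. So $g=g_{f_1}-g_{f_2}$ for some $f_1,f_2\in\mathcal F$.
\item For each $x\notin A_i$, some $f:A\to B$ in $\mathcal F$ has $f(x)\notin B_i$. Pairing finitely many such maps gives $f_0:A\to B$ in $\mathcal F$ with $f_0^{-1}(B_i)=A_i$ for all $i$.
\end{enumerate}

For a positive definite form $g'$, let $A^{g'}$ be $A$ with inner product $g'$. We have
\begin{equation}\label{eq:cone}
A^{g'}\in\K\ \text{ and }\ h'\in C\quad\Longrightarrow\quad A^{g'+h'}\in\K.
\end{equation}
Indeed, if $h'=g_f$ with $f:A\to B$ in $\mathcal F$, then $x\mapsto(x,fx)$ identifies $A^{g'+h'}$ unitarily with a restriction of $A^{g'}\oplus B$.

Put $h=g_{f_2}+g_{f_0}\in C$.
The form $g+h=g_{f_1}+g_{f_0}$ is positive definite.
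By the choice of $f_0$, the map $(f_1,f_0)$ identifies $A^{g+h}$ unitarily with a restriction of a member of $\K$.
So, by \eqref{eq:cone}, $A^{g+sh}\in\K$ for all $s\ge1$.

Choose $\epsilon>0$ such that $g+sh$ is positive definite for all $s>-\epsilon$.
In fixed coordinates, the condition $\Phi$ in $A^{g+sh}$ is a homogeneous linear system whose coefficients are affine in $s$.
We have $A^{g+sh}\in\K$ iff appending the equations $\ell=0$ does not increase its rank.
Both ranks are constant outside a finite set of values of $s$.
They agree for all $s\ge1$, so they agree for some $s\in(-\epsilon,0)$.
Apply \eqref{eq:cone} with $g'=g+sh$ and $h'=-sh$.
This gives $A\in\K$, a contradiction.
\end{proof}

\begin{theorem}[Admissible axioms]\label{th:axioms}
In the finite-dimensional setting, let $\rho$ be a closed sentence without modalities, with $n$ occurrences of symbols.
The following are equivalent:
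\begin{enumerate}
\item Over every frame, every satisfiable set consisting of facts and $\rho$ has an initial model.
\item Over every frame, every such set has the Herbrand property.
\item $\K$ is closed under restrictions.
\item $\rho$ has the same models as a set of at most $2n^2$ linear clauses in $n$ variables.
\item Over every frame, every satisfiable set consisting of clauses and $\rho$ has an initial model and the Herbrand property.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{th:init} and~\ref{th:herbrand} give $4\Rightarrow5$, and (5) contains (1) and (2).

\pcase{$1\Rightarrow3$ and $2\Rightarrow3$}
Regard the systems on a nonzero space as models on one frame.
By Lemma~\ref{lem:necessary}, $\K$ is closed under intersections.
By \eqref{eq:reflect}, it is closed under restrictions.

\pcase{$3\Rightarrow4$}
We build sets $\emptyset=\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ of linear clauses that hold throughout $\K$.
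Let $\mathcal S_j$ be the class of pairs $(A,\bar y)$ such that $A$ satisfies $\Gamma_j$ and $\bar y$ solves $\Phi$.
If $\ell$ vanishes throughout $\mathcal S_j$, then $\Gamma_j$ defines $\K$, and we stop.

Otherwise, Lemma~\ref{lem:type}(2) gives a spanning pair $(A,\bar y)\in\mathcal S_j$ of least type $\tau^j$.
Since its type is least, $\ell(\bar y)\ne0$, so $A\notin\K$.
Obtain $\Gamma_{j+1}$ by adding the clause given by Lemma~\ref{lem:separate}.
Every member of $\mathcal S_{j+1}\subseteq\mathcal S_j$ satisfies the body $\Pi_{\tau^j}$ of this clause, and hence its conclusion.
The pair $(A,\bar y)$ does not satisfy the conclusion.

Let $L_j\subseteq\C^{n\times n}$ be the span of the Gram matrices of the tuples in $\mathcal S_j$.
The types $\tau^j$ increase with $j$, and the spaces $L_j$ decrease.
A clause of the first form strictly increases one of the spaces $\tau^j_r$, $r\in\Lambda$.
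A clause of the second form strictly decreases $L_j$.
So the construction stops after at most $|\Lambda|n+n^2\le2n^2$ steps.
\end{proof}

\begin{corollary}\label{cor:undec}
If infinitely many closed symbols are available, it is undecidable whether a given $\rho$ satisfies the conditions of Theorem~\ref{th:axioms}.
\end{corollary}
\begin{proof}
By Herrmann, Tsukamoto and Ziegler~\cite{HTZ}, no algorithm decides whether a finite set of lattice equations with constants $0,1$ has a solution in the subspace lattice of some nonzero finite-dimensional complex vector space.
The constants are expressed by $r\wedge\qn r$ and its orthocomplement.
An equation $a=b$ holds iff $(a\wedge b)\oplus(\qn a\wedge\qn b)$ is the whole space.
So it is undecidable, given $\rho$, whether $\K$ has a member of nonzero dimension.

A truth table decides whether $\K$ has a one-dimensional member.
If it has none, then it has a member of nonzero dimension iff it is not closed under restrictions.
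An algorithm for condition (3) would therefore solve the undecidable problem.
\end{proof}

\section{Conclusions}

The initiality and Herbrand theorems of \cite{G24} become true once quantum implication at individual states is removed, and they then extend to larger classes of bodies and queries.
The use of equations as constraints follows constraint logic programming~\cite{JL}.
Our converses show that, over finite-dimensional models, every admissible star-free closed head and every admissible modality-free closed axiom is already expressible in the resulting language.

Earlier initiality results for hybrid and hybrid-dynamic logics \cite{G17,GT} involve only classical connectives, for which an implication at one state is unproblematic.
Makowsky's characterization of theories with initial models~\cite{Mak} is set in first-order logic, where compactness is available.
Here the scalars are fixed and the spaces are complete, and the normal forms come from the geometry of Proposition~\ref{prop:structure} and Lemma~\ref{lem:separate}.
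Monotonicity of orthomodular lattice operations was studied by Gabri\"els and Navara~\cite{GN}.
Lemma~\ref{lem:lyndon} concerns preservation under linear maps, for any number of arguments in finite-dimensional Hilbert spaces.

Two questions are left open.
In the unrestricted setting, Theorem~\ref{th:heads} provides a functorial operation $m$, but we have not shown that $m$ is definable by a positive sentence.
We also do not know whether a finite normal form as in Theorem~\ref{th:axioms} exists in infinite dimension or in the presence of modalities.

\end{document}
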